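\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{The spectrum of the $\alpha$-Stable neural tangent kernel in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the weights of a shallow ReLU neural network (NN) are initialized with an $\alpha$-Stable distribution, $\alpha\in(0,2)$, then its neural tangent kernel (NTK) remains random at infinite width. Favaro, Fortini and Peluchetti proved that this $\alpha$-Stable NTK is positive definite on any fixed set of linearly independent inputs. We determine its spectrum on $k$ independent uniform inputs in dimension $d\to\infty$, where $k$ grows like any non-integer power of $d$. After multiplication by $(k/d)^{2/\alpha-1}$, the spectral distribution converges to a deterministic limit, the positive free $(\alpha/2)$-Stable law, and the least eigenvalue converges to the left endpoint of its support. The scale of the limit drops whenever $k$ passes an integer power of $d$, and we express it through the number of species in a Poisson--Dirichlet sample. There are two consequences. For $k\ll d$ we obtain the optimal exponential rate of training of the NN, together with its limiting loss curve. Moreover, interpolation with the $\alpha$-Stable NTK does not overfit benignly, as it does in the Gaussian setting: its prediction error on a noisy linear target converges to $2/\alpha$ times the noise variance.
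\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} $\alpha$-Stable distribution; free Stable law; least eigenvalue; neural tangent kernel; Poisson--Dirichlet distribution; tempered overfitting}

\section{Introduction}

For wide neural networks (NNs) with Gaussian weights, both the speed of training and the quality of predictions are governed by the spectrum of the neural tangent kernel (NTK) \citep{Jac18,Du19}, and this spectrum is well understood on high-dimensional data \citep{Fan20,Gho21,Mon22,Ben25}. A standard model has two ingredients: i) $k$ independent inputs, uniform on the unit sphere $\mathbb S^{d-1}$; ii) a shallow ReLU-NN. Let $\mu_r$ be the coefficients of the step function $I(\cdot>0)$ in the orthonormal Hermite basis, so that
\begin{equation}\label{eq:mu}
\sum_{r\ge0}\mu_r^2t^r=\frac14+\frac{\arcsin t}{2\pi}.
\end{equation}
If $d^\ell\ll k\ll d^{\ell+1}$, with some room to spare on both sides, then the NTK of the hidden layer is close to a matrix of low rank plus $\sum_{r\ge\ell}\mu_r^2$ times the identity \citep{Gho21,Mon22}. Thus almost all eigenvalues are asymptotically equal. The multiple of the identity acts as a ridge penalty, so that interpolating noisy labels is harmless, a phenomenon known as benign overfitting.

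\citet{Fav22} studied the same NN with $\alpha$-Stable weights, $\alpha\in(0,2)$. For a fixed set of inputs, they proved that the rescaled kernel converges, as the width goes to infinity, to an $(\alpha/2)$-Stable random matrix $\tilde H^*$, the $\alpha$-Stable NTK. For linearly independent inputs they also proved that, with probability $1-\delta$, the least eigenvalue exceeds some $\lambda_0>0$ and the training error decays exponentially. Their argument gives no value for $\lambda_0$, and no indication of how it depends on $k$, $d$ or $\alpha$. Random limiting NTKs also arise from the asymmetric scalings of \citet{Car25}, whose lower bound on the least eigenvalue comes from a deterministic component of the kernel. The $\alpha$-Stable NTK has no such component.

\subsection{Our contributions}

We ask what the spectrum of the $\alpha$-Stable NTK looks like on a large data set, and whether the randomness of the kernel can still be seen in it. For $d^\ell\ll k\ll d^{\ell+1}$, $\ell=0,1,2,\dots$, we prove that: i) the spectral distribution of $(k/d)^{2/\alpha-1}\tilde H^*$ converges to the positive free $(\alpha/2)$-Stable law, with an explicit deterministic scale $c_\ell$; ii) no eigenvalue stays below the support of this law, so that
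\[
\lmin(\tilde H^*)\sim\frac\alpha2\Big(1-\frac\alpha2\Big)^{2/\alpha-1}c_\ell\,\Big(\frac dk\Big)^{2/\alpha-1}
\]
in probability; iii) for $\ell=0$, twice this quantity is the optimal rate in the training theorem of \citet{Fav22}; iv) kernel interpolation multiplies the noise variance by $2/\alpha$. For $\ell=1$ we require $k/d$ to grow like a positive power of $d$. As an example, for Cauchy weights and $k=d^{3/2}$ the least eigenvalue is asymptotic to $d/(16k)$.

Free Stable laws are known to be the spectral limits of heavy-tailed sums of independent, uniformly distributed rank-one projections \citep{Ben05,Cab05}. In the $\alpha$-Stable NTK with $k\gg d$, the summands have rank $d$ and they are all built from the same inputs. The closest result for NTKs is by \citet{Ben25}, who find the spectral distribution at finite width, with Gaussian hidden weights, bounded output weights and $k$ of order $d^2$. Our proof adapts the splitting into low and high degrees of \citet{Gho21}. Since $\alpha$-Stable vectors are nearly sparse, the degree of a monomial has to be replaced by the number of variables in it, and this is how the Poisson--Dirichlet distribution enters $c_\ell$. For the least eigenvalue we prove a sharp lower bound for Gram matrices that assumes only a weak polynomial concentration of quadratic forms (Theorem \ref{th:gram}).

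\subsection{Organization of the paper}

Section \ref{sec2} recalls the $\alpha$-Stable NTK and identifies its limiting spectral distribution. Section \ref{sec3} deals with the least eigenvalue, and with its consequences for training and interpolation. Section \ref{sec4} discusses the scope of the results. The proofs are in Appendix \ref{appA}, and they rely on a general result on Gram matrices that is proved in Appendix \ref{appB}.

\section{The $\alpha$-Stable NTK and its limiting spectral distribution}\label{sec2}

Fix $\alpha\in(0,2)$ and put $a=\alpha/2$. A random variable $S\sim\mathrm{St}(\alpha,1)$ has characteristic function $e^{-|z|^\alpha}$, and
\[
\P(|S|>t)\sim C_\alpha t^{-\alpha}\quad(t\to\infty),\qquad C_\alpha=\frac2\pi\Gamma(\alpha)\sin(\pi a)
\]
\citep[Chapter 1]{Sam94}. We write $z_+=\max(z,0)$, and $\|\cdot\|$ for the Euclidean and operator norms. Let $X$ be the $d\times k$ matrix whose columns are the inputs $x_1,\dots,x_k\in\mathbb S^{d-1}$. The rescaled $\alpha$-Stable ReLU-NN of width $m$ is
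\[
\tilde f_m(W,x)=(m\log m)^{-1/\alpha}\sum_{i=1}^mw_i\langle w_i^{(0)},x\rangle_+ ,
\]
where the entries of the initial weights $W(0)$ are i.i.d.\ $\mathrm{St}(\alpha,1)$. The Gram matrix of the gradients $\nabla_W\tilde f_m(W,x_j)$, multiplied by $\eta_m=(\log m)^{2/\alpha}$, is the sum of the matrices
\begin{align*}
\tilde H^{(1)}_m(W,X)[j,j']&=m^{-2/\alpha}\langle x_j,x_{j'}\rangle\sum_{i=1}^mw_i^2\,I(\langle w_i^{(0)},x_j\rangle>0)\,I(\langle w_i^{(0)},x_{j'}\rangle>0),\\
\tilde H^{(2)}_m(W,X)[j,j']&=m^{-2/\alpha}\sum_{i=1}^m\langle w_i^{(0)},x_j\rangle_+\langle w_i^{(0)},x_{j'}\rangle_+ .
\end{align*}
Their joint convergence at initialization is due to \citet{Fav22}. We need the limit in the form of a series. Since the normalizing constants matter here, we compute them directly from the definition.

Consider the following independent objects: i) the points $(\gamma_i)$ of a Poisson process on $(0,\infty)$ with intensity $aC_\alpha t^{-1-a}\dd t$; ii) i.i.d.\ copies $(\theta_i)$ of the direction $w_1^{(0)}(0)/\|w_1^{(0)}(0)\|$; iii) i.i.d.\ positive $a$-Stable variables $A_{l,\pm}$, $l\le d$, each distributed as the sum of the points of a Poisson process with half the intensity in i). In particular $\P(A_{l,\pm}>t)\sim C_\alpha t^{-a}/2$.

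\begin{lem}\label{lem:series}
For fixed $X$, as $m\to\infty$, the pair $(\tilde H_m^{(1)}(W(0),X),\tilde H_m^{(2)}(W(0),X))$ converges in distribution to $(\tilde H_1^*,\tilde H_2^*)$, where
\begin{align*}
\tilde H_1^*[j,j']&=\langle x_j,x_{j'}\rangle\sum_{i\ge1}\gamma_i\,I(\langle\theta_i,x_j\rangle>0)\,I(\langle\theta_i,x_{j'}\rangle>0),\\
\tilde H_2^*[j,j']&=\sum_{l=1}^d\sum_\pm A_{l,\pm}\,(\pm x_{jl})_+(\pm x_{j'l})_+ .
\end{align*}
\end{lem}

The proof is in Appendix \ref{pf:series}. The $\alpha$-Stable NTK is $\tilde H^*=\tilde H_1^*+\tilde H_2^*$. From now on the inputs are i.i.d.\ uniform on $\mathbb S^{d-1}$ and independent of the weights, and $k=k(d)$. For an integer $\ell\ge0$, \emph{regime $\ell$} means that
\[
d\to\infty,\qquad k/d^\ell\to\infty,\qquad k/d^{\ell+1}\to0,
\]
and, only when $\ell=1$, also that $k\ge d^{1+c}$ for some $c>0$. If $k=d^{\kappa+o(1)}$ with $\kappa>0$ not an integer, then we are in regime $\lfloor\kappa\rfloor$. We study the matrix
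\[
\bar H=(k/d)^{2/\alpha-1}\tilde H^* .
\]

Two distributions appear in the limit. The first is the positive free $a$-Stable law $\pi_a$ \citep{Ber99,Has20}. Its support is $[\mathsf e_a,\infty)$, where
\[
\mathsf e_a=a(1-a)^{1/a-1}=\max_{s>0}\,(s^{a-1}-s^{-1}),
\]
and its Stieltjes transform $s(z)=\int(x-z)^{-1}\pi_a(\dd x)$ satisfies
\begin{equation}\label{eq:free}
z=s(z)^{a-1}-s(z)^{-1},\qquad z<\mathsf e_a .
\end{equation}
For example, $\pi_{1/2}$ has density $\sqrt{4x-1}/(2\pi x^2)$ on $[1/4,\infty)$.

The second is the Poisson--Dirichlet distribution with parameters $(a,0)$ \citep{Pit97}, which is the law of the ranked sequence $(\gamma_i/\sum_{i'}\gamma_{i'})_{i\ge1}$. Let $P$ have this law, and let $K_r$ be the number of distinct values in an i.i.d.\ sample of size $r$ from $P$. With $\mu_r$ as in \eqref{eq:mu}, define
\[
V_0=\frac12-\frac1{2\pi},\qquad V_\ell=\sum_{r\ge1}\mu_r^2\,\P(K_r\ge\ell\mid P)\quad(\ell\ge1),\qquad c_\ell=\Big(\Gamma(1+\alpha)\,\E\big[V_\ell^{\alpha/2}\big]\Big)^{2/\alpha}.
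\]
Thus $V_1=1/4$ and $V_2=1/4-(2\pi)^{-1}\sum_i\arcsin P_i$.

\begin{theorem}\label{th:bulk}
In regime $\ell$, the empirical distribution of the eigenvalues of $\bar H/c_\ell$ converges weakly to $\pi_{\alpha/2}$, in probability. Moreover, for every bounded continuous function $\varphi$, the diagonal entry $\varphi(\bar H/c_\ell)[k,k]$ converges in probability to $\int\varphi\,\dd\pi_{\alpha/2}$.
\end{theorem}

The proof is in Appendix \ref{pf:main}. Each entry of $\tilde H^*$ is dominated by a few large weights, but these affect only a vanishing fraction of the eigenvalues. The bulk of the spectrum comes from about $k$ of the variables $A_{l,\pm}$ if $\ell=0$, and from about $k/d$ of the variables $\gamma_i$ if $\ell\ge1$. The two mechanisms give the same law and the same power of $k/d$.

Since $P$ has infinitely many positive entries and $\mu_r\ne0$ for odd $r$, we have $c_0>c_1>c_2>\dots>0$. For Gaussian weights no coordinate of $\theta_i$ is macroscopic, which corresponds to $K_r=r$, and for $\ell\geq1$ the variable $V_\ell$ becomes the constant $\sum_{r\ge\ell}\mu_r^2$ of the Introduction. That constant does not change when $k$ passes $d^3,d^5,\dots$, whereas $c_\ell$ changes at every integer power.

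\section{The least eigenvalue of the $\alpha$-Stable NTK}\label{sec3}

Theorem \ref{th:bulk} allows $o(k)$ eigenvalues to be arbitrarily close to zero, and a single such eigenvalue could slow down training or spoil interpolation. We first show that there are none, and then turn to these two problems.

\subsection{Convergence to the edge of the free Stable law}

\begin{theorem}\label{th:edge}
In regime $\ell$,
\[
(k/d)^{2/\alpha-1}\lmin(\tilde H^*)\longrightarrow\mathsf e_{\alpha/2}\,c_\ell\qquad\text{in probability}.
\]
In regime $0$, this statement and Theorem \ref{th:bulk} also hold with $\tilde H_2^*$ in place of $\tilde H^*$.
\end{theorem}

The proof is in Appendix \ref{pf:main}. The order of magnitude extends to $k\asymp d^\ell$ with $\ell\ge2$. Indeed, the least eigenvalue can only decrease when inputs are added. Comparing with sample sizes $kL$ and $k/L$, for $L\to\infty$ arbitrarily slowly, shows that $\lmin(\bar H)$ and its inverse are then bounded in probability.

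\subsection{The optimal rate of training}

In regime $0$ the inputs are almost surely linearly independent, which is the setting of the training theorem of \citet{Fav22}. For labels $Y\in\R^k$, let $\Delta(t)=\tilde f_m(W(t),X)-Y$, where $W(t)$ is any absolutely continuous solution of the gradient flow
\[
\frac{\dd W}{\dd t}=-\eta_m\nabla_W\tfrac12\|\tilde f_m(W,X)-Y\|^2 .
\]
The derivative of the ReLU at $0$ may take any value in $[0,1]$. The labels may depend on $W(0)$, provided that $\|\Delta(0)\|$ is bounded in probability as $m\to\infty$, for each $d$. This holds for fixed labels, by the convergence of $\tilde f_m(W(0),X)$ proved in \citet{Fav22}.

\begin{theorem}\label{th:train}
Let first $m\to\infty$, and then $d\to\infty$ in regime $0$. Put $\Lambda=c_0(d/k)^{2/\alpha-1}$.
\begin{itemize}
\item[(i)] For every $\epsilon\in(0,1)$, with probability tending to one,
\[
\|\Delta(t)\|^2\le\exp\{-2(1-\epsilon)\mathsf e_{\alpha/2}\Lambda t\}\,\|\Delta(0)\|^2\qquad\text{for all }t\ge0 .
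\]
\item[(ii)] If $Y=\tilde f_m(W(0),X)+Z$, with $Z$ a standard Gaussian vector independent of $(W(0),X)$, then for every $\tau>0$
\[
\frac{\|\Delta(\tau/\Lambda)\|^2}{\|\Delta(0)\|^2}\longrightarrow\int e^{-2\tau x}\,\pi_{\alpha/2}(\dd x)\qquad\text{in probability}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{pf:train}. The theorem concerns the NN itself, with both layers trained. Taking $\tau$ large in (ii) shows that $1-\epsilon$ cannot be replaced by $1+\epsilon$ in (i).

\subsection{Interpolation with the $\alpha$-Stable NTK}

Let $y_j=\langle u,x_j\rangle+\varepsilon_j$, where the noise variables $\varepsilon_j$ are i.i.d.\ with mean $0$ and variance $\sigma^2$, independent of everything else. The vector $u$ is deterministic with $\|u\|^2=O(d)$, so that the signal has bounded variance. We interpolate the first $k-1$ observations and predict the last one. With $J=\{1,\dots,k-1\}$, the prediction is
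\[
\hat y_k=\tilde H^*[k,J]\,\tilde H^*[J,J]^{-1}Y_J .
\]

\begin{theorem}\label{th:interp}
In regime $\ell\ge1$, and also in regime $0$ if $u=0$,
\[
\E\big[(y_k-\hat y_k)^2\mid X,\tilde H^*\big]\longrightarrow\frac2\alpha\,\sigma^2\qquad\text{in probability}.
\]
\end{theorem}

The proof is in Appendix \ref{pf:interp}. For the Gaussian NTK the corresponding limit is $\sigma^2$, the smallest possible \citep{Gho21,Mon22}. A limit that is larger but finite is called tempered overfitting by \citet{Mal22}. From a Gaussian universality ansatz, they predict that a kernel with eigenvalues $i^{-p}$ multiplies the noise variance by $p$. Theorem \ref{th:interp} is a rigorous instance of this prediction, with $p=2/\alpha$, in which the data are isotropic and the power law is produced by the initialization.

\section{Discussion}\label{sec4}

The $\alpha$-Stable NTK is random, but on large high-dimensional data sets its spectral distribution and its least eigenvalue are asymptotically deterministic. What remains of the heavy tails is the shape of the spectrum: the point mass of the Gaussian setting is replaced by a free Stable law, which determines both the loss curve in Theorem \ref{th:train} and the factor $2/\alpha$ in Theorem \ref{th:interp}.

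Some questions are left open. We have not identified the limits when $k\asymp d^\ell$, nor treated the case in which $k/d$ diverges more slowly than every power of $d$. We have let the width go to infinity first, and we give no bound on the width that is needed. Theorem \ref{th:interp} describes a typical test input, and an upper bound on the error integrated over test inputs would also require uniform integrability. Finally, for $k\gg d$ our results concern the kernel and kernel regression. In those regimes the bulk of the spectrum comes from $\tilde H_1^*$, and we do not claim that this part of the kernel stays constant while the NN is trained.

\appendix

\section{Proofs}\label{appA}

Constants denoted by $C$ may change from line to line, and they do not depend on $d$ or $k$.

\subsection{Proof of Lemma \ref{lem:series}}\label{pf:series}

All weights are taken at time $0$. By the tail estimate for $\mathrm{St}(\alpha,1)$, the points $(m^{-2/\alpha}w_i^2,\,w_i^{(0)}/\|w_i^{(0)}\|)$ converge to the marked Poisson process $(\gamma_i,\theta_i)$. The coordinates of $w_i^{(0)}$ are independent, so the points $m^{-1/\alpha}w_i^{(0)}$ converge, on $\R^d\setminus\{0\}$, to a Poisson process carried by the $2d$ coordinate half-axes. On each half-axis, the mean number of points with squared norm above $t$ is $C_\alpha t^{-a}/2$. The convergence is joint and the two limits are independent, because
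\[
m\,\P\big(|w_1|>\epsilon m^{1/\alpha},\ \|w_1^{(0)}\|>\epsilon m^{1/\alpha}\big)\to0
\]
for every $\epsilon>0$. Hence the two sums converge if they are restricted to the terms with $m^{-2/\alpha}w_i^2>\epsilon$ and $m^{-2/\alpha}\|w_i^{(0)}\|^2>\epsilon$, respectively. For fixed $X$, the omitted terms have expected total norm $O(\epsilon^{1-a})$, uniformly in $m$ and also in the limit. Letting $\epsilon\to0$ completes the proof. \qed

\subsection{Proofs of Theorem \ref{th:bulk} and Theorem \ref{th:edge}}\label{pf:main}

We use the function $\psi_\nu$ and the notion of a sequence of matrices \emph{of type $\nu$}, which are defined at the beginning of Appendix \ref{appB}. Our aim is to show that $\bar H$ is of type
\begin{equation}\label{eq:nu}
\nu(\dd t)=aC_\alpha\,\E[V_\ell^a]\,t^{-1-a}\,\dd t .
\end{equation}

Write $x_j=g_j/\|g_j\|$, with $g_j$ standard Gaussian in $\R^d$, and let $G$ be the matrix $\bar H$ evaluated at the inputs $g_j/\sqrt d$. By homogeneity $\bar H=OGO$, where $O=\mathrm{diag}(\sqrt d/\|g_j\|)$. Since $\log k=o(d)$, we have $\|O-I\|\to0$ in probability. Hence $\lmin(\bar H)=(1+o_P(1))\lmin(G)$ and, for $\lambda>0$,
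\[
(\bar H+\lambda)^{-1}=O^{-1}(G+\lambda O^{-2})^{-1}O^{-1}=(G+\lambda)^{-1}+o_P(1)
\]
in operator norm. It is therefore enough to show that $G$ is of type $\nu$.

Put $n=k/d$, $\beta_i=n^{1/a}\gamma_i$, $\beta_{l,\pm}=n^{1/a}A_{l,\pm}$ and $\chi_i(g)=I(\langle\theta_i,g\rangle>0)$. Then $G=G_1+G_2$, where
\[
G_1[j,j']=\frac1k\sum_{i,l}\beta_i\,g_{jl}\chi_i(g_j)\,g_{j'l}\chi_i(g_{j'}),\qquad
G_2[j,j']=\frac1k\sum_{l,\pm}\beta_{l,\pm}(\pm g_{jl})_+(\pm g_{j'l})_+ .
\]
Fix $\epsilon\in(0,1)$. For a standard Gaussian vector $g$ with coordinates $g^1,\dots,g^d$, define
\[
\Phi(g)=\begin{cases}
\big(\sqrt{\beta_{l,\pm}}\,(\pm g^l)_+\ :\ \epsilon\le\beta_{l,\pm}\le1/\epsilon\big)&\text{if }\ell=0,\\[2pt]
\big(\sqrt{\beta_i}\,g^l\chi_i(g)\ :\ \epsilon\le\beta_i\le1/\epsilon,\ l\le d\big)&\text{if }\ell\ge1 .
\end{cases}
\]
Let $p$ be the dimension of $\Phi$, and let $\Sigma=\E_g[\Phi\Phi^T]$, the weights being fixed. In both cases $p/k\to C_\alpha(\epsilon^{-a}-\epsilon^a)$ in probability. If $\ell\ge1$, we number the retained neurons $1,\dots,N$, so that $p=Nd$.

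\begin{lem}\label{lem:conc}
There are $\delta>0$ and constants $(C_u)$ such that, with probability tending to one over the weights, $\Phi(g)$ satisfies condition \eqref{eq:C} of Appendix \ref{appB}.
\end{lem}

\begin{proof}
The factors $\sqrt\beta$ are bounded and can be absorbed in the matrix $A$, so we omit them and assume $\|A\|\le1$. We use the Gaussian inequality
\begin{equation}\label{eq:pisier}
\|F-\E F\|_{L^u}\le C_u\big\|\,\|\nabla F\|\,\big\|_{L^u},
\end{equation}
which holds for locally Lipschitz $F$ and $u\ge1$, with $C_u$ independent of the dimension \citep{Pis86}. If $\ell=0$, then $\Phi$ is $1$-Lipschitz and $\|\Phi\|$ is $O(\sqrt k)$ in every $L^u$, so \eqref{eq:pisier} gives the claim with $\delta=1/2$.

Let $\ell\ge1$, and let $\Theta$ be the matrix with rows $\theta_1,\dots,\theta_N$. We have $\|\Theta\|^4\le\sum_{i,i'}\langle\theta_i,\theta_{i'}\rangle^2$. Given $N$, this sum has mean at most $N+N^2/d$, because $\E[\theta_i\theta_i^T]=I/d$. Hence, with probability tending to one,
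\[
N\le Cn,\qquad\|\Theta\|^2\le N\zeta,\qquad\text{where }\zeta=\min(n,d)^{-1/4}.
\]
Put $h=\zeta^{1/3}$. Let $\Phi_h$ be obtained from $\Phi$ by replacing the step function with a $(1/h)$-Lipschitz function that takes values in $[0,1]$ and agrees with it outside $[-h,h]$. Both $\|\Phi\|$ and $\|\Phi_h\|$ are at most $\sqrt N\|g\|$, and the Jacobian of $\Phi_h$ has norm at most $\sqrt N+\|g\|\sqrt{N\zeta}/h$. By \eqref{eq:pisier},
\[
\big\|\Phi_h^TA\Phi_h-\E\,\Phi_h^TA\Phi_h\big\|_{L^u}\le C_uNd\,(d^{-1/2}+\sqrt\zeta/h)\le C_uk\zeta^{1/6}.
\]
Next, let $\omega$ be the piecewise linear function that equals $1$ on $[-h,h]$ and $0$ outside $[-2h,2h]$. Then $\|\Phi-\Phi_h\|\le\|g\|\,\|\omega(\Theta g)\|$. The function $\|\omega(\Theta g)\|$ has mean at most $\sqrt{2Nh}$ and Lipschitz constant at most $\sqrt{N\zeta}/h$, so its $L^u$ norm is at most $C_u\sqrt N\zeta^{1/6}$. It follows that
\[
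\big\|\Phi^TA\Phi-\Phi_h^TA\Phi_h\big\|_{L^u}\le C_uk\zeta^{1/6}.
\]
In regime $\ell\ge1$, both $n$ and $d$ exceed a fixed positive power of $k$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:cov}
The measure $k^{-1}\sum_{i\le p}\delta_{\lambda_i(\Sigma)}$ converges weakly, in probability, to
\[
\nu_\epsilon=\int_\epsilon^{1/\epsilon}\E[\delta_{\beta V_\ell}]\;aC_\alpha\beta^{-1-a}\,\dd\beta .
\]
\end{lem}

\begin{proof}
Let $\ell=0$. The variables $(\pm g^l)_+$ have variance $V_0$, and they are independent for different $l$. The number of $l$ for which both signs are retained has mean $O(dn^2)=o(k)$. Thus $\Sigma$ differs from $V_0\,\mathrm{diag}(\beta_{l,\pm})$ by a matrix of rank $o_P(k)$. The claim follows from interlacing and the law of large numbers, since $2d\,\P(\beta_{l,\pm}>t)\sim kC_\alpha t^{-a}$.

Let $\ell\ge1$. The eigenvalues of $\Sigma$ are the squared singular values of the operator from $\R^p$ to the Gaussian $L^2$ space whose columns are the functions $\sqrt{\beta_i}\,g^l\chi_i$. The total masses converge, so it suffices to consider $k^{-1}\sum_i\varphi(s_i)$, where the $s_i$ are the singular values and $\varphi$ is smooth with compact support. By interlacing and the Hoffman--Wielandt inequality, a perturbation $T$ of the operator changes this quantity by at most $C_\varphi\rank(T)/k$, and also by at most $C_\varphi\sqrt p\,\|T\|_{\mathrm{HS}}/k$.

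\emph{Step 1: removing the negligible parts.} Let $\mathrm h_r$ be the orthonormal Hermite polynomials. For a multi-index $\mathbf r$, put $\mathrm h_{\mathbf r}(g)=\prod_l\mathrm h_{r_l}(g^l)$. For a unit vector $\theta$,
\begin{equation}\label{eq:herm}
\mathrm h_r(\langle\theta,g\rangle)=\sum_{|\mathbf r|=r}\binom r{\mathbf r}^{1/2}\theta^{\mathbf r}\,\mathrm h_{\mathbf r}(g).
\end{equation}
Fix $D\ge\ell$, and split the Hermite expansion of $\chi_i$ as $\chi_i=L_i+F_i+T_i$. Here $T_i$ collects the terms with $|\mathbf r|>D$. Among the other terms, $L_i$ collects those in which $\mathbf r$ has fewer than $\ell$ non-zero entries, and $F_i$ those in which it has at least $\ell$. Let $\partial_l^*=g^l-\partial_l$ be the adjoint of $\partial_l$. Then
\[
g^l\chi_i=\partial_l^*F_i+\partial_lF_i+g^lL_i+g^lT_i .
\]
The functions $g^lL_i$ span a space of dimension at most $C_Dd^\ell=o(k)$. Since $F_i$ is a polynomial of degree at most $D$ and norm at most $1$, we have $\sum_l\|\partial_lF_i\|_{L^2}^2\le D$. Since $T_i$ is a fixed function of $\langle\theta_i,g\rangle$, we have
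\[
\sum_l\|g^lT_i\|_{L^2}^2\le d\sum_{r>D}\mu_r^2+C_D .
\]
The last three terms of the decomposition are therefore negligible if we let $d\to\infty$ and then $D\to\infty$.

\emph{Step 2: the functions $\partial_l^*F_i$ are nearly orthogonal.} Let $\mathcal C=\E_\theta[F_1\otimes F_1]$, an operator on $L^2$. By \eqref{eq:herm}, its entries in the Hermite basis satisfy $|\mathcal C_{\mathbf r,\mathbf r'}|\le C_D|\E\,\theta^{\mathbf r+\mathbf r'}|$. Fix a multi-index $\mathbf r$ occurring in $F_1$, and let $J$ be its support. The law of $\theta$ is invariant under sign changes, so the entry vanishes unless $\mathbf r+\mathbf r'=2\mathbf q$. In that case $q_l\ge1$ for $l\in J$, and $|\mathbf q|\le D$. Writing $\vartheta_l$ for the squared coordinates of $\theta$, which are exchangeable and sum to one, we obtain
\[
\sum_{\mathbf r'}|\mathcal C_{\mathbf r,\mathbf r'}|\le C_D\,\E\Big[\prod_{l\in J}\vartheta_l\;\sum_{s=0}^D\Big(\sum_{l=1}^d\vartheta_l\Big)^s\Big]\le\frac{C_D(D+1)}{d(d-1)\cdots(d-\ell+1)},
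\]
because $|J|\ge\ell$. Hence $\|\mathcal C\|\le C_Dd^{-\ell}$.

The operator $\mathcal C'=\sum_l\E_\theta[\partial_l^*F_1\otimes\partial_l^*F_1]$ is supported on the polynomials of degree at most $D+1$. For such a polynomial $f$,
\[
\langle f,\mathcal C'f\rangle=\sum_l\langle\partial_lf,\mathcal C\,\partial_lf\rangle\le(D+1)\|\mathcal C\|\,\|f\|_{L^2}^2 .
\]
The commutation relation $\partial_l\partial_{l'}^*-\partial_{l'}^*\partial_l=\delta_{ll'}$ gives
\begin{equation}\label{eq:block}
\langle\partial_l^*F_i,\partial_{l'}^*F_i\rangle=\delta_{ll'}\|F_i\|_{L^2}^2+\langle\partial_{l'}F_i,\partial_lF_i\rangle ,
\end{equation}
where the last term forms a positive semi-definite matrix with trace at most $D$. In particular $\tr\mathcal C'\le d+D$. For $i\ne i'$, independence now yields
\[
\E\sum_{l,l'}\langle\partial_l^*F_i,\partial_{l'}^*F_{i'}\rangle^2=\tr\big((\mathcal C')^2\big)\le C_Dd^{1-\ell}.
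\]
Together with \eqref{eq:block}, this shows that the Gram matrix of the functions $\sqrt{\beta_i}\,\partial_l^*F_i$ differs from $\mathrm{diag}(\beta_i\|F_i\|_{L^2}^2)\otimes I_d$ by a matrix with squared Frobenius norm
\[
O_P(n+n^2d^{1-\ell})=k\,O_P(d^{-1}+k/d^{\ell+1})=o_P(k).
\]
By the Hoffman--Wielandt inequality, this difference is negligible too.

\emph{Step 3: the norms.} By \eqref{eq:herm}, $\|F_1\|_{L^2}^2=\sum_{r\le D}\mu_r^2\,Q_r(\vartheta)$, where $Q_r(\vartheta)$ is the probability that a sample of size $r$ from the distribution $\vartheta$ contains at least $\ell$ distinct values. The function $Q_r$ is symmetric, and continuous in the $\ell^1$ norm. The vector $\vartheta$ is obtained by normalizing i.i.d.\ variables whose tail has index $a$, so its ranked version converges in distribution to $P$, in $\ell^1$ \citep{LeP81,Pit97}. By the law of large numbers, $n^{-1}\sum_{i\le N}\delta_{\beta_i\|F_i\|^2}$ converges to the measure $\nu_\epsilon$ with the series defining $V_\ell$ truncated at $D$. Letting $D\to\infty$ completes the proof.
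\end{proof}

\begin{proof}[\bf Proofs of Theorem \ref{th:bulk} and Theorem \ref{th:edge}]
Let $G_\epsilon=[k^{-1}\langle\Phi(g_j),\Phi(g_{j'})\rangle]_{j,j'}$. Every subsequence has a further subsequence along which the conclusions of Lemmas \ref{lem:conc} and \ref{lem:cov} hold almost surely. Applying Theorem \ref{th:gram} conditionally on the weights, we find that $G_\epsilon$ is of type $\nu_\epsilon$.

The difference $G-G_\epsilon$ is a sum of three positive semi-definite matrices: i) the terms discarded because $\beta>1/\epsilon$, with expected rank at most $Ck\epsilon^a$; ii) the terms discarded because $\beta<\epsilon$, with expected trace at most $Ck\epsilon^{1-a}$; iii) the matrix $G_2$ if $\ell\ge1$, with rank at most $2d=o(k)$, or the matrix $G_1$ if $\ell=0$, with trace $O_P(kn^{1/a-1})=o_P(k)$. As $\epsilon\downarrow0$, the measure $\nu_\epsilon$ increases to \eqref{eq:nu}. By Lemma \ref{lem:approx}, $G$ is of type $\nu$, and hence so is $\bar H$. If $\ell=0$, the same argument applies to $G_2$ alone.

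Since $\int_0^\infty t^{-a}(1+st)^{-1}\dd t=s^{a-1}\pi/\sin(\pi a)$ and $aC_\alpha\pi/\sin(\pi a)=\Gamma(1+\alpha)$, we have
\[
\psi_\nu(s)=c_\ell^as^{a-1}-s^{-1}.
\]
Thus $\sup\psi_\nu=c_\ell\mathsf e_a$ and, by \eqref{eq:free}, $s_\nu(\lambda)=\int(c_\ell x+\lambda)^{-1}\pi_a(\dd x)$. The diagonal entries of $(\bar H+\lambda)^{-1}$ are exchangeable and bounded, so (T1) implies that their average and the last one both converge in probability to $s_\nu(\lambda)$. Convergence of Stieltjes transforms on the negative half-line gives Theorem \ref{th:bulk}. That theorem implies $\lmin(\bar H)\le c_\ell\mathsf e_a+o_P(1)$, and (T2) is the opposite inequality.
\end{proof}

\subsection{Proof of Theorem \ref{th:train}}\label{pf:train}

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence the chain rule is valid for any choice of the derivative of the ReLU at $0$, and for almost every $t$
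\[
\dot\Delta=-K\Delta,\qquad\|\dot W\|^2=\eta_m\,\Delta^TK\Delta,\qquad K=m^{-2/\alpha}\sum_iw_i^2D_iX^TXD_i+\tilde H_m^{(2)}(W,X),
\]
where the $D_i$ are diagonal with entries in $[0,1]$. Put $B=\tilde H_m^{(2)}(W(0),X)$. As in \citet{Fav22}, consider the ball $\|W-W(0)\|\le\eta_m$. The ReLU is Lipschitz and $m^{-1/\alpha}\eta_m\to0$. So, uniformly on this ball, as $m\to\infty$,
\begin{equation}\label{eq:ball}
K\succeq B-o_P(1),\qquad\|K-B\|\le\|X\|^2m^{-2/\alpha}\|w(0)\|^2+o_P(1).
\end{equation}

Let $\lambda=(1-\epsilon)\mathsf e_a\Lambda$. By Lemma \ref{lem:series} and the last part of Theorem \ref{th:edge}, with probability tending to one we have $K\succeq\lambda$ throughout the ball. As long as the flow is in the ball and $\Delta\neq0$,
\[
-\frac{\dd}{\dd t}\|\Delta\|=\frac{\Delta^TK\Delta}{\|\Delta\|}\ge\max\Big\{\lambda\|\Delta\|,\ \sqrt{\lambda/\eta_m}\,\|\dot W\|\Big\}.
\]
The length of the path is thus at most $\sqrt{\eta_m/\lambda}\,\|\Delta(0)\|$, which is smaller than $\eta_m$ with probability tending to one as $m\to\infty$. On this event the flow never leaves the ball, and (i) follows.

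In regime $0$ we have $\|X\|\to1$ in probability, and $m^{-2/\alpha}\|w(0)\|^2$ is tight with a law that does not depend on $d$. Duhamel's formula, \eqref{eq:ball} and $\Lambda\to\infty$ give
\[
\big\|\Delta(\tau/\Lambda)-e^{-\tau B/\Lambda}\Delta(0)\big\|\le\frac\tau\Lambda\,\sup_t\|K-B\|\,\|\Delta(0)\|=o_P(\|\Delta(0)\|).
\]
In (ii), $\Delta(0)=-Z$ is independent of $B$. By Chebyshev's inequality,
\[
\frac{\|e^{-\tau B/\Lambda}Z\|^2}{\|Z\|^2}=\frac1k\tr e^{-2\tau B/\Lambda}+o_P(1).
\]
Lemma \ref{lem:series} and Theorem \ref{th:bulk}, applied to $\tilde H_2^*$, identify the limit. \qed

\subsection{Proof of Theorem \ref{th:interp}}\label{pf:interp}

The prediction is unchanged if $\tilde H^*$ is replaced by $H=\bar H/c_\ell$. By Theorem \ref{th:edge} we may work on the event $\lmin(H)\ge\mathsf e_a/2$. Block inversion gives $y_k-\hat y_k=(H^{-1}Y)_k/H^{-1}[k,k]$, so that
\[
\E\big[(y_k-\hat y_k)^2\mid X,\tilde H^*\big]=\frac{\sigma^2H^{-2}[k,k]+(H^{-1}X^Tu)_k^2}{(H^{-1}[k,k])^2}.
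\]
By Theorem \ref{th:bulk}, $H^{-1}[k,k]\to s(0)$ and $H^{-2}[k,k]\to s'(0)$. Equation \eqref{eq:free} gives $s(0)=1$ and $s'(0)=1/a=2/\alpha$.

It remains to show that $(H^{-1}X^Tu)_k=o_P(1)$ if $\ell\ge1$. Write $\tilde H_2^*=FF^T$, where the columns of $F$ are the vectors $(\sqrt{A_{l,\pm}}(\pm x_{jl})_+)_j$. Then $X^Tu=Fv$ with $v_{l,\pm}=\pm u_l/\sqrt{A_{l,\pm}}$. Positive Stable variables have finite negative moments, so $\|v\|^2=O_P(d)$. For large $d$ we have $H\succeq FF^T$, and therefore
\[
\|H^{-1}X^Tu\|^2\le\frac{v^TF^TH^{-1}Fv}{\lmin(H)}\le\frac{2\|v\|^2}{\mathsf e_a}=o_P(k).
\]
The coordinates of $H^{-1}X^Tu$ are exchangeable, so the last one is $o_P(1)$. \qed

\section{Gram matrices of weakly concentrated vectors}\label{appB}

For a measure $\nu$ on $[0,\infty)$ with $\int\min(t,1)\,\nu(\dd t)<\infty$, define
\[
\psi_\nu(s)=\int\frac t{1+st}\,\nu(\dd t)-\frac1s,\qquad s>0 .
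\]
For $\lambda>0$, the function $s\mapsto s\psi_\nu(s)+\lambda s$ increases strictly from $-1$ to $\infty$. Let $s_\nu(\lambda)$ be its zero. We say that a sequence $G$ of random positive semi-definite $k\times k$ matrices, $k\to\infty$, is \emph{of type $\nu$} if:
\begin{itemize}
\item[(T1)] $k^{-1}\sum_j\big|(G+\lambda)^{-1}[j,j]-s_\nu(\lambda)\big|\to0$ in probability, for every $\lambda>0$;
\item[(T2)] $\lmin(G)\ge\sup_{s>0}\psi_\nu(s)-o_P(1)$.
\end{itemize}

\begin{lem}\label{lem:approx}
Suppose that, for a sequence of values $\epsilon\downarrow0$, we have $G=G_\epsilon+E_\epsilon+E_\epsilon'$ with positive semi-definite summands, where $G_\epsilon$ is of type $\nu_\epsilon$ and $\nu_\epsilon\uparrow\nu$ on $(0,\infty)$. If $(\rank E_\epsilon+\tr E_\epsilon')/k\to0$ in probability as $k\to\infty$ and then $\epsilon\to0$, then $G$ is of type $\nu$.
\end{lem}

\begin{proof}
We have $\psi_{\nu_\epsilon}\uparrow\psi_\nu$, and hence $s_{\nu_\epsilon}(\lambda)\to s_\nu(\lambda)$. Property (T2) follows from $G\succeq G_\epsilon$. Property (T1) follows because $(G_\epsilon+\lambda)^{-1}-(G+\lambda)^{-1}$ is positive semi-definite, with trace at most $\lambda^{-1}\rank E_\epsilon+\lambda^{-2}\tr E_\epsilon'$.
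\end{proof}

\begin{theorem}\label{th:gram}
Let $\Phi_1,\dots,\Phi_k$ be i.i.d.\ copies of a random vector $\Phi\in\R^p$, and let $\Sigma=\E[\Phi\Phi^T]$. Assume that $\nu_k=k^{-1}\sum_{i\le p}\delta_{\lambda_i(\Sigma)}$ converges weakly to a finite measure $\nu$ on $[0,\infty)$. Assume also that there are $\delta\in(0,1)$ and constants $C_u$ such that
\begin{equation}\label{eq:C}
\big\|\Phi^TA\Phi-\tr(A\Sigma)\big\|_{L^u}\le C_uk^{1-\delta}\|A\|\qquad\text{for all }u\ge1\text{ and all }A\in\R^{p\times p}.
\end{equation}
Then $G=[k^{-1}\langle\Phi_j,\Phi_{j'}\rangle]_{j,j'}$ is of type $\nu$.
\end{theorem}

Property (T1) is a form of the Marchenko--Pastur theorem, and its proof is the usual one \citep{Bai08}. For linear images of vectors with independent entries, results of the form (T2) go back to \citet{Bai98}. Our proof of (T2) is a variant of the barrier method of \citet{Bat12}, which was applied to random matrices by \citet{Sri13} and, with sharp constants for isotropic vectors, by \citet{Cha18}. Here the barrier lies inside the spectrum, and one eigenvalue jumps over it at each step. The eigenvalues are kept away from it by a high moment of the resolvent, a device also used by \citet{Ban23}.

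\begin{proof}
Split $\Phi$ along the spectral subspaces of $\Sigma$ for $[0,\epsilon)$, $[\epsilon,1/\epsilon]$ and $(1/\epsilon,\infty)$, where $\epsilon$ and $1/\epsilon$ are not atoms of $\nu$. The first part contributes to $G$ a matrix with expected trace at most $p\epsilon$, where $p=O(k)$. The third contributes a matrix of rank at most $k\nu_k((1/\epsilon,\infty))$. The second satisfies \eqref{eq:C}. By Lemma \ref{lem:approx}, we may therefore assume that $\Sigma$ and $\Sigma^{-1}$ have bounded norms. Put $S=k^{-1}\sum_j\Phi_j\Phi_j^T$.

\medskip\noindent\emph{Proof of (T1).} Let $Q=(S+\lambda)^{-1}$, and let $Q_j$ be the same matrix with $\Phi_j$ omitted. Put
\[
q_j=k^{-1}\Phi_j^TQ_j\Phi_j,\qquad\bar q=k^{-1}\tr(\Sigma Q),\qquad\bar s=\frac1{\lambda(1+\bar q)} .
\]
For deterministic $B$ of bounded norm, \eqref{eq:C} and $|\tr(\Sigma B(Q-Q_j))|\le\|\Sigma B\|/\lambda$ give
\[
\max_j\big|k^{-1}\Phi_j^TBQ_j\Phi_j-k^{-1}\tr(\Sigma BQ)\big|=o_P(1).
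\]
In particular $(G+\lambda)^{-1}[j,j]=1/(\lambda(1+q_j))=\bar s+o_P(1)$, uniformly in $j$. From $B=BQ(S+\lambda)$ and $Q\Phi_j=Q_j\Phi_j/(1+q_j)$ we also get
\[
k^{-1}\tr B=\lambda k^{-1}\tr\big((I+\bar s\Sigma)BQ\big)+o_P(1).
\]
This holds uniformly over the matrices $B=(I+s\Sigma)^{-1}\Sigma$, $s\in[0,1/\lambda]$, because they depend on $s$ in a uniformly Lipschitz way. Taking $s=\bar s$ gives $\bar s\psi_\nu(\bar s)+\lambda\bar s=o_P(1)$, and so $\bar s\to s_\nu(\lambda)$.

\medskip\noindent\emph{Proof of (T2).} We may assume that $\sup\psi_\nu>0$. Since $\psi_\nu(0+)=-\infty$ and $\psi_\nu(\infty)=0$, there is a smallest maximizer. By the mean value theorem, there are points $s$ arbitrarily close to it with $\psi_\nu(s)>0$ and $\psi_\nu'(s)>0$. Fix such an $s$, and put $z=\psi_{\nu_k}(s)$ and $b=sz$. Both have positive limits, and it suffices to prove that $\lmin(G)\ge z-o_P(1)$.

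\emph{Step 1: a sequence of matrices.} Let $\xi_j=(k\Sigma)^{-1/2}\Phi_j$, so that $\E[\xi_j\xi_j^T]=I/k$. Define
\[
M_0=-bI-z\Sigma^{-1},\qquad M_{j+1}=M_j+\xi_{j+1}\xi_{j+1}^T+\frac{b_j}kI,
\]
where
\[
\tau_r(j)=\frac1k\tr M_j^{-r},\qquad b_j=-\frac1{1+\tau_1(j)} .
\]
Since $M_0^{-1}=-z^{-1}\Sigma(I+s\Sigma)^{-1}$, we have
\[
\tau_1(0)=-1-\frac1b,\qquad b_0=b,\qquad b^2\tau_2(0)=1-s^2\psi_{\nu_k}'(s).
\]
Hence there is a constant $K$ such that $1/\tau_2(0)-b^2\ge2/K$ for all large $k$.

Put $\varepsilon=k^{-\delta/2}$. Fix an even integer $q>16/\delta$ and put $\rho=k^{2/q}$, so that $\varepsilon\rho^4\to0$. Call $M_j$ \emph{regular} if it is invertible and
\[
b/2\le b_j\le2b,\qquad\tau_2(j)\le K,\qquad\tau_q(j)\le k .
\]
The last condition implies $\|M_j^{-1}\|\le\rho$. The matrix $M_0$ is regular for large $k$. Call the step that starts from a regular $M_j$ \emph{good} if
\[
\big|\xi_{j+1}^TM_j^{-r}\xi_{j+1}-\tau_r(j)\big|\le\varepsilon\rho^r,\qquad r=1,2,3 .
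\]
By \eqref{eq:C}, the conditional probability that a step is not good is smaller than every power of $1/k$. We stop the construction at the first matrix that is not regular, or at the first step that is not good.

\emph{Step 2: one good step.} Write $R=M_j^{-1}$, $\xi=\xi_{j+1}$, $v=R\xi$ and $\tau_r=\tau_r(j)$. Then $\|v\|^2\le K+1$, and
\[
\tilde R:=(M_j+\xi\xi^T)^{-1}=R+\tilde b\,vv^T,\qquad\tilde b=-\frac1{1+\xi^TR\xi}=b_j+O(\varepsilon\rho)>0 .
\]
Adding $\xi\xi^T$ multiplies the determinant by $1+\xi^TR\xi<0$, and no eigenvalue decreases. Therefore $M_{j+1}$ has at least one more positive eigenvalue than $M_j$.

Since $\|\tilde R\|\le C\rho=o(k)$, the matrix $M_{j+1}$ is invertible, and for each fixed $r$
\begin{equation}\label{eq:shift}
k\tau_r(j+1)=\tr\tilde R^r-\frac{rb_j}k\tr\tilde R^{r+1}+O\big(\rho^2k^{-2}\tr|\tilde R|^r\big).
\end{equation}
We have $\tr\tilde R=\tr R+\tilde b\|v\|^2$ and $\tr\tilde R^2=\tr R^2+2\tilde b\,\xi^TR^3\xi+\tilde b^2\|v\|^4$. By interlacing, $k^{-1}\tr\tilde R^{r+1}=\tau_{r+1}+O(\rho^{r+1}/k)$. Substituting in \eqref{eq:shift} with $r=1,2$, the first-order terms cancel, and
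\begin{equation}\label{eq:low}
\tau_1(j+1)-\tau_1=\frac{O(\varepsilon\rho^4)}k,\qquad\tau_2(j+1)-\tau_2=\frac{b_j^2\tau_2^2+O(\varepsilon\rho^4)}k .
\end{equation}

For $r=q$, expand $\tr(R+\tilde b\,vv^T)^q$. A term containing $i\ge2$ factors $vv^T$ has the form $\tilde b^{\,i}\prod_{h\le i}v^TR^{e_h}v$ with $\sum_he_h=q-i$. By H\"older's inequality for the spectral measure of $R$ at $v$, its absolute value is at most
\[
\tilde b^{\,i}\|v\|^{2(i-1)}\,v^T|R|^{q-i}v\le C\big(v^TR^{q-2}v+\|v\|^2\big)\le C\big(\xi^TR^q\xi+1\big).
\]
The terms with $i=1$ add up to $q\tilde b\,\xi^TR^{q+1}\xi$. Replacing $\tilde b$ by $b_j$ in this expression costs at most $C\varepsilon\rho^2\xi^TR^q\xi$. Moreover $\tr\tilde R^{q+1}\ge k\tau_{q+1}$, because $\tilde R\succeq R$ and $q+1$ is odd. Finally, $\tr\tilde R^q\le C(k\tau_q+1)$ by the triangle inequality for the Schatten norm. Thus \eqref{eq:shift} gives
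\begin{equation}\label{eq:high}
k\big(\tau_q(j+1)-\tau_q\big)\le qb_j\big(\xi^TR^{q+1}\xi-\tau_{q+1}\big)+C\big(\xi^TR^q\xi+\tau_q+1\big).
\end{equation}

\emph{Step 3: the construction does not stop.} As long as the steps are good and $j\le k$, the first identity in \eqref{eq:low} gives $b_j=b+o(1)$, uniformly in $j$. By the Cauchy--Schwarz inequality, $\tau_2\ge(k/p)\tau_1^2\ge k/p$ is bounded below. The second identity and the convexity of $1/x$ then give
\[
\frac1{\tau_2(j+1)}\ge\frac1{\tau_2(j)}-\frac{b^2+o(1)}k ,
\]
so that $1/\tau_2(j)\ge2/K-o(1)$ throughout. Hence regularity can be lost only through $\tau_q>k$.

Let $U_j=\tau_q(j)$, kept constant from the first matrix that is not regular, and set to $0$ from the first step that is not good. The right-hand side of \eqref{eq:high} has conditional mean $C(2\tau_q+1)$. Its conditional $L^2$ norm is bounded by a power of $k$, so restricting it to the good event changes this mean by $o(1)$. Therefore
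\[
\E[U_{j+1}+1]\le(1+C/k)\,\E[U_j+1].
\]
Since $U_0=O(1)$, we obtain $\E U_k\le C$ and $\P(U_k>k)\le C/k$. With probability tending to one, all $k$ steps are thus good. On that event the matrix
\[
\Sigma^{1/2}M_k\Sigma^{1/2}=S-zI+\Big(\frac1k\sum_{j<k}b_j-b\Big)\Sigma=S-zI+o(1)\Sigma
\]
has at least $k$ positive eigenvalues. So the $k$-th largest eigenvalue of $S$, which equals $\lmin(G)$, is at least $z-o(1)$.
\end{proof}

\end{document}
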